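\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[onehalfspacing]{setspace}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem*{assumption}{Assumption}

\title{Commitment and Overshooting in the Quadratic Calvert-Wittman Model:\\ Comparative Statics Without Single Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two policy-motivated candidates commit to platforms on a line, and all payoffs are quadratic. We show that, absent valence, the expected policy in pure equilibrium rises whenever both ideal policies move right and neither moves more than eight times as far as the other. This holds for every continuous, full-support belief about the median voter under which the two equilibria exist, and eight is the best constant. We then give one candidate a valence advantage of any size. If beliefs are smooth, log-concave and peaked at their median, and the weaker candidate's ideal policy is on that candidate's side of the median, then a pure equilibrium exists and the same comparative statics hold for the lowest and highest equilibria. By contrast, monotonicity in one ideal policy at a time fails for every positive advantage under normal or logistic beliefs. In both settings expected policy responds less than one-for-one to a shift in public opinion. Without commitment it overshoots in close races between sufficiently polarized candidates.
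\end{abstract}

\section{Introduction}

Whether campaign promises bind is a basic dividing line in the theory of elections. In Wittman (1977) and Calvert (1985), candidates care about policy but can commit, and so they trade policy for votes. In Alesina's (1988) one-shot election, and in the citizen-candidate models of Osborne and Slivinski (1996) and Besley and Coate (1997), winners do what they like. One would like observed policies to tell these accounts apart.\footnote{Lee, Moretti and Butler (2004) approach the question by asking whether electoral strength changes the positions that legislators take.}

Rodr\'{\i}guez and Zambrano (2021) propose a way to do so. They observe that a candidate who can commit never stands where further moderation would pull the expected policy toward that candidate's side. From this they deduce that the expected policy in the extreme equilibria is increasing in each candidate's ideal policy, which can fail without commitment. Their argument allows a broad class of concave payoffs. However, it needs a single crossing assumption on preferences and beliefs that makes best responses slope upward, and it excludes differences in valence, the non-policy appeal of a candidate. An analyst rarely knows the candidates' beliefs, and candidates are rarely equal in valence. Their paper closes by asking what can be said with valence, and what could replace their assumptions in establishing existence and comparative statics.

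The rest of the literature leaves these questions open, as far as we know. Without valence, Roemer (1997) obtains existence from log-concavity, Bernhardt, Duggan and Squintani (2009) characterize the symmetric equilibrium, and Smirnov and Fowler (2007) study asymmetric comparative statics by simulation. Groseclose (2001) adds a known valence advantage, derives properties of equilibria and computes examples, but we know of no general existence theorem for his model. With office-motivated candidates, such an advantage destroys pure equilibrium (Groseclose, 2001; Aragon\`es and Palfrey, 2002). Londregan and Romer (1993) and Denter (2025) instead make valence random and take the median voter's preferred policy as known.

This paper answers the questions for quadratic payoffs on a line. We find that monotonicity in a single ideal policy is fragile. With logistic beliefs it holds everywhere when valence is equal, yet any advantage, however small, makes it fail somewhere. What is robust is monotonicity in \emph{joint} shifts. Call a shift balanced if both ideal policies move right and neither moves more than eight times as far as the other. Without valence, a balanced shift raises the expected policy whenever pure equilibria exist before and after it. Beliefs need only be continuous with full support, and no other shift has this property. With valence, we prove that a pure equilibrium exists and that balanced shifts raise the expected policy in the extreme equilibria. For this we assume that beliefs are smooth, log-concave and peaked at their median, and that the weaker candidate's ideal policy is on that candidate's side of the median.

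The intuition is as follows. When the left candidate's ideal policy moves right, that candidate moderates, which raises the expected policy. Without single crossing the opponent may answer by moderating too, which lowers it. The answer can outweigh the original move when the expected policy is much more sensitive to the opponent's platform. But the first-order conditions imply that the opponent's platform is then also much more sensitive to the opponent's own ideal policy. A small accompanying move in that ideal policy therefore restores the sign.

Moving both candidates left is the same as moving the voters right. Under the assumptions above, then, commitment implies that \emph{expected policy never overshoots a shift in public opinion}. Without commitment, a small shift in opinion can replace one extremist with the opposite one, and expected policy can move by more than opinion did. Patterns of this kind are described by Bafumi and Herron (2010) and Lax and Phillips (2012).

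Section \ref{Gen} sets out the model and the results, and Section \ref{Con} concludes. The proofs are in Section \ref{Pro}.

\section{\label{Gen}Setting}

The policy space is a closed interval $T\subseteq\mathbb{R}$, possibly the whole line. An agent with ideal policy $\theta$ obtains $u(z,\theta)=-(z-\theta)^2$ from policy $z$. Candidates $l$ and $r$ have ideal policies $t=(t_l,t_r)\in T^2$, always with $t_l<t_r$. Their platforms are denoted by $x$ and $y$.

Every voter receives an additional $v\geq0$ if $l$ wins. When $v>0$ we take $T=\mathbb{R}$. The candidates believe that the median voter's ideal policy has a continuous distribution function $F$ with support $T$. For $x\neq y$ the indifferent voter is at
\[
c(x,y)=\frac{x+y}{2}+\frac{v}{2(y-x)}.
\]
Thus $l$ wins with probability $P(x,y)=F(c(x,y))$ if $x<y$, and with probability $1-F(c(x,y))$ if $x>y$. When $x=y$, the probability is $1/2$ if $v=0$ and $1$ if $v>0$. The expected payoff of a candidate with ideal policy $\theta$, and the expected policy, are
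\[
U_\theta(x,y)=P\,u(x,\theta)+(1-P)\,u(y,\theta),\qquad \pi(x,y)=Px+(1-P)y.
\]

A shift $\delta=(\delta_l,\delta_r)\neq(0,0)$ in the ideal policies is \emph{balanced} if
\[
\delta_l\leq8\delta_r\qquad\text{and}\qquad\delta_r\leq8\delta_l .
\]
Both coordinates of a balanced shift are positive.

The following assumption is used only for the model with valence, and only where stated.

\begin{assumption}[Single-Peaked Log-Concavity]
$F$ has a positive, continuously differentiable density $f$ on $\mathbb{R}$. Both $F$ and $1-F$ are log-concave, $F(0)=1/2$, and $f$ is non-decreasing on $(-\infty,0]$ and non-increasing on $[0,\infty)$.
\end{assumption}

Single-Peaked Log-Concavity (SPLC) holds for every positive, smooth, log-concave density that is symmetric about zero, such as the normal and the logistic (Bagnoli and Bergstrom, 2005).

\subsection{A model with commitment}

The candidates choose platforms simultaneously, and the winner's platform is enacted. Throughout, ``equilibrium'' means pure-strategy Nash equilibrium.

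\begin{lem}\label{basic}
(i) In every equilibrium, $x<y$ and $t_l<(x+y)/2<t_r$.

(ii) Let $(x,y)$ and $(x',y')$ be distinct profiles that are equilibria for the same $F$ and $v$ and possibly different ideal policies. If $x\leq x'$ and $y\leq y'$, then $\pi(x,y)<\pi(x',y')$.
\end{lem}

Part (ii) is the insight of Rodr\'{\i}guez and Zambrano (2021, Theorem 2 and Corollary 1), which valence does not affect. The difficulty is that without single crossing the two platforms can move in opposite directions.

\subsubsection{Equilibrium comparative statics for arbitrary beliefs}

\begin{lem}\label{cut}
Let $v=0$. For each $t$ there is at most one equilibrium. If $(x,y)$ and $(x',y')$ are equilibria for $t$ and $t'$, with $t'\geq t$ and $t'\neq t$, then $x'+y'>x+y$.
\end{lem}

When there is exactly one equilibrium, we write $\pi^*(t)$ for its expected policy.

\begin{thm}\label{main}
Let $v=0$, let $F$ be any continuous distribution with support $T$, and let $\delta$ be balanced. If equilibria exist for $t$ and for $t+\delta$, then $\pi^*(t+\delta)>\pi^*(t)$.
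\end{thm}

The shift can be of any size. Beliefs need not have a density, best responses need not be monotone or continuous, and equilibria need not exist at intermediate ideal policies. The next result shows that the balanced shifts are exactly those for which such a statement is true.

\begin{prop}\label{sharp}
Let $v=0$ and $T=\mathbb{R}$, and suppose that $\delta\neq(0,0)$ is not balanced. Then there is a belief $F$, under which an equilibrium exists for all ideal policies, and a pair $t$ such that $\pi^*(t+\delta)<\pi^*(t)$.
\end{prop}

\subsubsection{The Nash equilibria of the game with valence}

When $v>0$, candidate $l$ can win almost surely by standing close to $r$. The winning probability is then not log-concave in $l$'s platform, so the usual existence argument does not apply. In addition, $r$ may run on a platform beyond $t_r$ in order to be distinguished from $l$.

\begin{thm}\label{exist}
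Assume SPLC, $v>0$ and $t_r\geq0$. Then the set of equilibria is non-empty, compact and totally ordered coordinatewise. In particular, it has a smallest and a largest element.
\end{thm}

The condition $t_r\geq0$ holds in the usual case where the ideal policies lie on opposite sides of the median of $F$. Neither $v$ nor $t_l$ is otherwise restricted. Let $\underline{\pi}^*(t)$ and $\overline{\pi}^*(t)$ be the expected policies in the smallest and largest equilibria. By Lemma \ref{basic}, they are the lowest and highest equilibrium expected policies.

\subsubsection{Equilibrium comparative statics with valence}

Valence alone can produce a negative relationship between a candidate's ideal policy and the expected policy.

\begin{prop}\label{fail}
(i) If $v=0$ and $F$ is logistic, then an equilibrium always exists and $\pi^*$ is strictly increasing in each ideal policy.

(ii) Assume SPLC with $f'<0$ on $(0,\infty)$, as for the logistic and the normal. For every $v>0$ there is a non-empty open set of ideal policies $t_l<0<t_r$ on which the equilibrium is unique and $\partial\pi^*/\partial t_r<0$.
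\end{prop}

Once candidates may differ in valence, a negative slope in one ideal policy is therefore compatible with full commitment. (The proof uses distant ideal policies and concerns only the sign of the slope.) The prediction for balanced shifts survives.

\begin{thm}\label{val}
Assume SPLC, $v>0$ and $t_r\geq0$. If $\delta$ is balanced, then
\[
\underline{\pi}^*(t+\delta)>\underline{\pi}^*(t)\qquad\text{and}\qquad\overline{\pi}^*(t+\delta)>\overline{\pi}^*(t).
\]
\end{thm}

Taking $\delta_l=\delta_r$ in Theorems \ref{main} and \ref{val} gives the main testable implication.

\begin{cor}\label{over}
Let $T=\mathbb{R}$. Fix the ideal policies and replace $F(z)$ by $F(z-\varepsilon)$, where $\varepsilon>0$.

(i) If $v=0$ and equilibria exist before and after, the change in expected policy is less than $\varepsilon$.

(ii) If $v>0$, $F$ satisfies SPLC and $t_r\geq\varepsilon$, the changes in the lowest and highest equilibrium expected policies are less than $\varepsilon$.
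\end{cor}

For equal shifts there is also a local result that needs neither log-concavity nor a particular model of voting. Given any smooth winning probability $P$, with subscripts denoting partial derivatives, define the \emph{swing voter} by
\begin{equation}\label{swing}
c=\frac{yP_x+xP_y}{P_x+P_y}.
\end{equation}
In the model above, this is the indifferent voter $c(x,y)$.

\begin{thm}\label{local}
Let $P$ be any winning probability, and consider a differentiable path of interior equilibria for the ideal policies $(t_l+\tau,t_r+\tau)$. Suppose that at $\tau=0$:
\begin{itemize}
\item $x<y$, $0<P<1$, $P$ is twice continuously differentiable near $(x,y)$, and $P_x,P_y>0$;
\item the swing voter moves at most one-for-one with each platform: $c_x\leq1$ and $c_y\leq1$;
\item the stability condition $(U_{t_l})_{xx}(U_{t_r})_{yy}>(U_{t_l})_{xy}(U_{t_r})_{xy}$ holds.
\end{itemize}
Then $d\pi/d\tau>0$ at $\tau=0$.
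\end{thm}

The first two conditions hold for any $v$ and any smooth $F$ when the platforms lie strictly between the ideal policies. For such platforms they also hold if the median voter is known and valence has any smooth, full-support distribution, because $c$ is then constant.

\subsection{A model without commitment}

If promises do not bind, voters compare the ideal policies themselves. With $c=c(t_l,t_r)$, the expected policy is
\[
\pi^0(t)=t_r-(t_r-t_l)F(c).
\]
A shift in opinion by $\varepsilon$ raises it by $(t_r-t_l)[F(c)-F(c-\varepsilon)]$. If $F$ has a continuous density $f$, this exceeds $\varepsilon$ for small $\varepsilon>0$ whenever
\begin{equation}\label{nocom}
(t_r-t_l)f(c)>1 .
\end{equation}
For example, in an even race with normal beliefs, policy overshoots once the candidates are more than $2.51$ standard deviations apart.

When $v=0$ and $F(c)=1/2$, both partial derivatives of $\pi^0$ equal $[1-(t_r-t_l)f(c)]/2$. So (\ref{nocom}) is also the condition for the negative slope that Rodr\'{\i}guez and Zambrano (2021) look for. In such races, looking for overshooting detects lack of commitment at exactly the same parameters as their test, and it does not rely on single crossing.

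\section{\label{Con}Conclusions}

With quadratic payoffs and no valence, commitment implies that balanced shifts in ideal policies raise the expected policy in pure equilibrium, whatever the continuous, full-support belief. No larger set of shifts has this property. Under SPLC and $t_r\geq0$, equilibria exist for every valence advantage and the implication carries over to the extreme equilibria, although monotonicity in a single ideal policy does not.

This suggests testing commitment by asking whether the response of policy to opinion exceeds one. Such a test needs policy and opinion on a common scale, and a shift in opinion that leaves the candidates' preferences and valence unchanged. It does not need measurements of those preferences or of valence.

Our results use quadratic payoffs, so they do not subsume those of Rodr\'{\i}guez and Zambrano (2021) for other concave payoffs. We have not treated mixed equilibria, office rents or several issues, and we do not claim that eight is the best constant under SPLC.

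\section{References}

Alesina, Alberto (1988), ``Credibility and Policy Convergence in a Two-Party System with Rational Voters,'' American Economic Review 78, 796-805.

Aragon\`es, Enriqueta and Thomas Palfrey (2002), ``Mixed Equilibrium in a Downsian Model with a Favored Candidate,'' Journal of Economic Theory 103, 131-161.

Bafumi, Joseph and Michael Herron (2010), ``Leapfrog Representation and Extremism: A Study of American Voters and Their Members in Congress,'' American Political Science Review 104, 519-542.

Bagnoli, Mark and Ted Bergstrom (2005), ``Log-Concave Probability and Its Applications,'' Economic Theory 26, 445-469.

Bernhardt, Dan, John Duggan and Francesco Squintani (2009), ``The Case for Responsible Parties,'' American Political Science Review 103, 570-587.

Besley, Timothy and Stephen Coate (1997), ``An Economic Model of Representative Democracy,'' Quarterly Journal of Economics 112, 85-114.

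Calvert, Randall (1985), ``Robustness of the Multidimensional Voting Model: Candidate Motivations, Uncertainty, and Convergence,'' American Journal of Political Science 29, 69-95.

Denter, Philipp (2025), ``Does Ideological Polarization Lead to Policy Polarization?,'' arXiv:2502.14712.

Groseclose, Tim (2001), ``A Model of Candidate Location When One Candidate Has a Valence Advantage,'' American Journal of Political Science 45, 862-886.

Lax, Jeffrey and Justin Phillips (2012), ``The Democratic Deficit in the States,'' American Journal of Political Science 56, 148-166.

Lee, David, Enrico Moretti and Matthew Butler (2004), ``Do Voters Affect or Elect Policies? Evidence from the U.S. House,'' Quarterly Journal of Economics 119, 807-859.

Londregan, John and Thomas Romer (1993), ``Polarization, Incumbency, and the Personal Vote,'' in W. Barnett, M. Hinich and N. Schofield (eds.), Political Economy: Institutions, Competition, and Representation. Cambridge: Cambridge University Press.

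Milgrom, Paul and John Roberts (1994), ``Comparing Equilibria,'' American Economic Review 84, 441-459.

Osborne, Martin and Al Slivinski (1996), ``A Model of Political Competition with Citizen-Candidates,'' Quarterly Journal of Economics 111, 65-96.

Rodr\'{\i}guez, Francisco and Eduardo Zambrano (2021), ``Monotone Comparative Statics in the Calvert-Wittman Model,'' arXiv:2107.07910.

Roemer, John (1997), ``Political-Economic Equilibrium When Parties Represent Constituents: The Unidimensional Case,'' Social Choice and Welfare 14, 479-502.

Smirnov, Oleg and James Fowler (2007), ``Policy-Motivated Parties in Dynamic Political Competition,'' Journal of Theoretical Politics 19, 9-31.

Wittman, Donald (1977), ``Candidates with Policy Preferences: A Dynamic Model,'' Journal of Economic Theory 14, 180-189.

\section{\label{Pro}Proofs}

For a profile with $x<y$, write
\[
m=\frac{x+y}{2},\quad d=\frac{y-x}{2},\quad a=m-t_l,\quad b=t_r-m,\quad Q=1-P .
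\]
Primes denote the same quantities at $(x',y')$ and $t'$. Each candidate maximizes the \emph{gain} over having the opponent's platform enacted for sure. For $x<y$ the gains are
\begin{equation}\label{gain}
G_l=4Pad=2a(y-\pi),\qquad G_r=4Qbd=2b(\pi-x).
\end{equation}
When $F$ has a density $f$, write $h=f/F$ and $g=f/(1-F)$.

\begin{proof}[Proof of Lemma \ref{basic}]
(i) We have $0<P<1$ whenever $x\neq y$. Copying the opponent yields zero gain. Running on one's ideal policy yields a positive gain unless the opponent stands there. So both equilibrium gains are non-negative, and $x=y$ would force $t_l=t_r$. The differences $u(x,t_l)-u(y,t_l)$ and $u(y,t_r)-u(x,t_r)$ are therefore non-negative. They sum to $2(y-x)(t_r-t_l)$, so $x<y$ and $a,b\geq0$. If $a=0$, then $G_l=0$ and hence $y=t_l=m$, which is impossible. Likewise $b>0$.

(ii) If $x'\geq y$, then $\pi<y\leq x'<\pi'$. Otherwise let $z=(x'+y)/2$ and $\pi_0=\pi(x',y)$. Candidate $l$ can reach $(x',y)$ from the first equilibrium and $r$ can reach it from the second. By (\ref{gain}),
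\[
(z-t_l)(y-\pi_0)\leq a(y-\pi),\qquad (t_r'-z)(\pi_0-x')\leq b'(\pi'-x').
\]
Since $z-t_l\geq a$ and $t_r'-z\geq b'$, with one inequality strict, we obtain $\pi\leq\pi_0\leq\pi'$, with one inequality strict.
\end{proof}

\subsection*{The model without valence}

In comparing two equilibria, \emph{reflection} means reversing the policy axis, exchanging the names of the candidates, and exchanging the primed and unprimed equilibria. It preserves $m'-m$ and $\pi'-\pi$, exchanges $\delta_l$ and $\delta_r$, and turns the case $x'<x$ into the case $y'<y$.

\begin{claim}\label{foc0}
Let $v=0$. In equilibrium $t_l\leq x<y\leq t_r$, and $F$ has a right derivative at $m$, equal to
\begin{equation}\label{odds}
P\left(\frac1d-\frac1a\right)=Q\left(\frac1d-\frac1b\right).
\end{equation}
In particular, $x=t_l$ if and only if $y=t_r$.
\end{claim}

\begin{proof}
If $x<t_l$, moving to $t_l$ raises both $l$'s chance of winning and the payoff from winning. So $x\geq t_l$, and likewise $y\leq t_r$. The deviations to $x+2s$ and to $y+2s$, when feasible and order-preserving, give
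\begin{equation}\label{dev}
F(m+s)(a+s)(d-s)\leq Pad,\qquad [1-F(m+s)](b-s)(d+s)\leq Qbd .
\end{equation}
Let $s\downarrow0$. The upper right derivative of $F$ at $m$ is at most the left side of (\ref{odds}). If $y<t_r$, the lower right derivative is at least the right side, which is positive. So the left side is at least the right side, and $x>t_l$. Symmetrically, if $x>t_l$, letting $s\uparrow0$ gives the reverse inequality and $y<t_r$. This proves the claim unless $(x,y)=(t_l,t_r)$. In that case both sides of (\ref{odds}) vanish, and so does the right derivative, since $F$ is non-decreasing.
\end{proof}

Suppose two equilibria satisfy $s:=m'-m>0$ and $y'<y$, so that $d'<d-s$. Then $x+2s$ and $x'-2s$ lie in $[x,x']$. In each equilibrium $l$ can therefore reproduce the midpoint of the other, and (\ref{dev}) gives
\begin{equation}\label{imit}
P'(a+s)(d-s)\leq Pad,\qquad P(a'-s)(d'+s)\leq P'a'd' .
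\end{equation}

\begin{proof}[Proof of Lemma \ref{cut}]
It suffices to show that if $t'\leq t$ and $s=m'-m\geq0$, then the ideal policies and the platforms coincide. Note that $a'\geq a+s$ and $b'\leq b-s$.

If $s=0$, Claim \ref{foc0} shows that $1/d'-1/d$ equals both $1/a'-1/a\leq0$ and $1/b'-1/b\geq0$. All three differences vanish, as required.

Now let $s>0$. Suppose $y'<y$. Multiplying the inequalities in (\ref{imit}) and using $(a+s)(a'-s)\geq aa'$ gives $(d-s)(d'+s)\leq dd'$. This says $d'\geq d-s$, a contradiction. So $y'\geq y$ and, by reflection, $x'\geq x$. Write $x'=x+2\xi$ and $y'=y+2\eta$, where $\xi,\eta\geq0$ and $\xi+\eta=s$. We have
\[
t_l'\leq t_l\leq x\leq x',\qquad y\leq y'\leq t_r'\leq t_r .
\]
If $y=t_r$, then $y'=y=t_r'$, so Claim \ref{foc0} gives $x'=t_l'$ and hence $x'=x$, contradicting $s>0$. Thus $y<t_r$. It follows in turn that $x>t_l$, $x'>t_l'$ and $y'<t_r'$. By (\ref{odds}),
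\[
\frac PQ=\frac{a(t_r-y)}{b(x-t_l)},\qquad
\frac{P'}{Q'}=\frac{1+d'/(x'-t_l')}{1+d'/(t_r'-y')}\leq\frac{(a+s)(t_r-y')}{(b-s)(x'-t_l)} .
\]
Put $A=a+\eta$ and $B=b-\eta$. Since $x'-t_l<a+s=A+\xi$ and $t_r-y<b=B+\eta$,
\[
0<\frac{x-t_l}{x'-t_l}\leq\frac{A-\xi}{A+\xi},\qquad 0<\frac{t_r-y'}{t_r-y}\leq\frac{B-\eta}{B+\eta}.
\]
Consequently
\begin{equation}\label{upper}
\frac{P'Q}{PQ'}\leq\frac{(A-\xi)(B-\eta)}{a(b-s)} .
\end{equation}
Next let $P_0=P(x,y')$, which lies in $[P,P']$. Candidate $l$ can reach $(x,y')$ from the second equilibrium and $r$ can reach it from the first. By (\ref{dev}),
\begin{align*}
\frac{P'Q}{PQ'}\geq\frac{P'}{P_0}\cdot\frac{Q}{1-P_0}
&\geq\Big(1-\frac{\xi}{a'}\Big)\Big(1+\frac{\xi}{d'}\Big)\Big(1-\frac{\eta}{b}\Big)\Big(1+\frac{\eta}{d}\Big)\\
&\geq\frac{A}{A+\xi}\cdot\frac{B}{b-s}\cdot\frac{B}{B+\eta}\cdot\frac{A}{a},
\end{align*}
where the last step uses $a'\geq A+\xi$, $d'\leq b'\leq b-s$ and $d\leq a$. Together with (\ref{upper}), this gives $A^2B^2\leq(A^2-\xi^2)(B^2-\eta^2)$. That is impossible, because $A>\xi$, $B>\eta$ and $\xi+\eta>0$.
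\end{proof}

The constant eight comes from the function
\[
\Phi(a,b)=\frac{a-b}{a^2b},\qquad a,b>0 .
\]
Its derivative in the direction $(-\delta_l,\delta_r)$ is
\begin{equation}\label{phi}
-\frac{2\delta_lb^2-\delta_lab+\delta_ra^2}{a^3b^2}
=-\frac{\delta_l(a-4b)^2+(8\delta_r-\delta_l)a^2}{8a^3b^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Let $t'=t+\delta$. By Lemma \ref{cut}, $s=m'-m>0$, so $P'>P$. If neither platform falls, Lemma \ref{basic} applies. By reflection we may therefore assume $y'=y-2\eta$ with $\eta>0$. Then $d'=d-s-2\eta$ and (\ref{imit}) holds. Define
\[
e=1-2P,\quad e'=1-2P',\quad n=\frac{Pd-P'(d-s)}{s},\quad n'=\frac{P(d'+s)-P'd'}{s}.
\]
By (\ref{imit}),
\begin{equation}\label{nn}
n\geq\frac{P'(d-s)}{a},\qquad n\geq\frac{Pd}{a+s},\qquad n'\leq\frac{P(d'+s)}{a'} .
\end{equation}
We have $\pi=m+de$, $\pi'=m'+d'e'$ and $s(n'-n)=2\eta(P'-P)$. These yield the identities
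\[
\pi'-\pi=2(sn-\eta e'),\qquad s(e'n'-en)=(P'-P)(\pi-\pi').
\]
Suppose that $\pi'\leq\pi$. Then
\begin{equation}\label{contra}
0<sn\leq\eta e'\leq\eta e\qquad\text{and}\qquad e'n'\geq en .
\end{equation}
Set $\kappa=ae/(Pd)>0$ and $\kappa'=a'e'/(P'd')>0$. Equation (\ref{odds}) can be rewritten as
\[
a-b=\kappa(b-d)\geq0,\qquad a'-b'=\kappa'(b'-d').
\]
The first part of (\ref{contra}) and the second bound in (\ref{nn}) give $\kappa\eta\geq sa/(a+s)$. The second part of (\ref{contra}) and the other two bounds give
\[
\frac{\kappa'}{a'^2}\,d'(d'+s)\geq\frac{\kappa}{a^2}\,d(d-s).
\]
Since $d'<d-s$, this implies $\kappa'/a'^2>\kappa/a^2$. Also $b'\geq b-s$ and $b-s-d'=b-d+2\eta>0$. Therefore
\begin{align*}
\Phi(a',b')=\frac{\kappa'}{a'^2}\Big(1-\frac{d'}{b'}\Big)
&>\frac{\kappa(b-d+2\eta)}{a^2(b-s)}=\frac{a-b+2\kappa\eta}{a^2(b-s)}\\
&\geq\frac{a-b+2s}{a(a+s)(b-s)}\geq\Phi(a+s,b-s).
\end{align*}
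But $(a',b')=(a+s,b-s)+(-\delta_l,\delta_r)$, and both points lie in the positive quadrant. By (\ref{phi}), $\Phi$ is non-increasing along the segment from $(a+s,b-s)$ to $(a',b')$, because $0<\delta_l\leq8\delta_r$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
We first note that an equilibrium exists whenever $F$ has a positive continuous density and $1/F$ and $1/(1-F)$ are convex. By the intermediate value theorem there are $m\in(t_l,t_r)$ and $d>0$ with
\begin{equation}\label{solve}
\frac1a+h(m)=\frac1b+g(m)=\frac1d .
\end{equation}
Take any solution and let $(x,y)=(m-d,m+d)$. A deviation by $l$ with positive gain produces a midpoint $z\in(t_l,y)$ and the gain $4F(z)(z-t_l)(y-z)$. The function $(z-t_l)(y-z)-Pad/F(z)$ is concave, and it vanishes together with its derivative at $z=m$. So the gain is at most $4Pad$. The argument for $r$ is symmetric.

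Now let $f(z)=1/[2(1+|z|)^2]$. Then $1/F$ equals $2-2z$ for $z\leq0$ and $1+1/(1+2z)$ for $z\geq0$. It is convex, and by symmetry so is $1/(1-F)$. For $m<0$ we have $h(m)=1/(1-m)$ and $1-2P=-mh(m)$, so (\ref{solve}) gives
\[
\frac1b-\frac1a=\frac{-2m}{(1-m)(1-2m)},\qquad \pi=m\,[1-dh(m)]=\frac{md}{a}.
\]
Take $t=(-Ra_0,Rb_0)$ with $a_0>b_0>0$. For any $\zeta>0$ and all large $R$, the two sides of the first equation cross on $(-\zeta,0)$. The equilibrium is unique by Lemma \ref{cut}, so $m\to0$ as $R\to\infty$. It follows that $d\to1$ and $-2mR\to1/b_0-1/a_0$. Hence
\[
R^2\,\pi^*(-Ra_0,Rb_0)\longrightarrow-\tfrac12\Phi(a_0,b_0).
\]
By reflection we may assume $\delta_l>8\delta_r$. Then (\ref{phi}) is positive at $(4,1)$, so $\Phi(4-\varepsilon\delta_l,1+\varepsilon\delta_r)>\Phi(4,1)$ for small $\varepsilon>0$. For large $R$, the expected policy therefore falls when $(-4R,R)$ is shifted by $R\varepsilon\delta$. Rescaling the policy axis by $1/(R\varepsilon)$ completes the proof.
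\end{proof}

\subsection*{The linearized equilibrium conditions}

Let $P$ be twice continuously differentiable near a profile with $x<y$, $a,b>0$, $0<P<1$ and $\gamma:=P_x+P_y>0$. Put
\[
\alpha=\frac da,\qquad\beta=\frac db,\qquad\lambda=\frac{2P_x}{\gamma},\qquad\rho=\frac{2P_y}{\gamma}=2-\lambda .
\]
Then $\pi_x=P-d\gamma\lambda$ and $\pi_y=Q-d\gamma\rho$. By (\ref{gain}), $(G_l)_x=y-\pi-2a\pi_x$ and $(G_r)_y=2b\pi_y-(\pi-x)$. So the first-order conditions are $\pi_x=P\alpha$ and $\pi_y=Q\beta$, or equivalently
\begin{equation}\label{foc}
d\gamma\lambda=P(1-\alpha),\qquad d\gamma\rho=Q(1-\beta).
\end{equation}
Call such a profile \emph{critical} if it satisfies (\ref{foc}). Define
\begin{gather*}
X=\frac{\pi_x}{d\gamma},\qquad Y=\frac{\pi_y}{d\gamma},\qquad Z=-\frac{\pi_{xy}}{\gamma},\\
J_l=\alpha X+\frac{\pi_{xx}}{\gamma},\quad J_r=\beta Y-\frac{\pi_{yy}}{\gamma},\quad N_l=\alpha+Z,\quad N_r=\beta-Z .
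\end{gather*}
The first equation in (\ref{foc}) gives $X>0$ and $(1-\alpha)X=\lambda\alpha$. The second gives $Y>0$ and $(1-\beta)Y=\rho\beta$.

Whether or not the profile is critical, the derivatives of $(G_l)_x$ with respect to $(x,y,t_l)$ are $2a\gamma\,(-J_l,N_l,\alpha X)$. Those of $(G_r)_y$ with respect to $(y,x,t_r)$ are $2b\gamma\,(-J_r,N_r,\beta Y)$. Along a path of critical profiles for $t+\tau\delta$, with dots denoting derivatives in $\tau$, we thus have
\[
J_l\dot x-N_l\dot y=\delta_l\alpha X,\qquad J_r\dot y-N_r\dot x=\delta_r\beta Y,\qquad\dot\pi=d\gamma\,(X\dot x+Y\dot y).
\]
If $\Delta:=J_lJ_r-N_lN_r\neq0$, such a path exists locally, and $\dot\pi=d\gamma M/\Delta$, where
\begin{equation}\label{M}
M=\delta_l\alpha X\,[XJ_r+YN_r]+\delta_r\beta Y\,[YJ_l+XN_l].
\end{equation}

When $P=F(c(x,y))$, put $w=v/(4d^2)$ and $K=d\,f'(c)/(2f(c))$. Then $\gamma=f(c)$, $\lambda=1+w$, $\rho=1-w$, and $c=x+\lambda d=y-\rho d$. Using $c_{xx}=c_{yy}=-c_{xy}=w/(2d)$, we obtain
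\begin{equation}\label{JK}
J_l=1+\alpha X-\lambda^2K,\qquad J_r=1+\beta Y+\rho^2K,\qquad Z=\lambda\rho K .
\end{equation}
At a critical profile, (\ref{foc}) shows that $\alpha<1$, that is, $x>t_l$. It also shows that $\rho$, $1-\beta$, $t_r-y$ and $y-x-\sqrt v$ all have the same sign.

\subsection*{The model with valence}

\begin{claim}\label{suff}
Assume SPLC, $v>0$ and $t_r\geq0$. For $x<t_r$, candidate $r$ has a unique best response $\varphi(x,t_r)$, and $\varphi$ is continuously differentiable. A profile is an equilibrium if and only if it is critical.
\end{claim}

\begin{proof}
The platforms that give $r$ a positive gain are $y=x+2d$ with $0<d<t_r-x$. For these,
\[
\log G_r=\log[4d(t_r-x-d)]+\log\Big[1-F\Big(x+d+\frac{v}{4d}\Big)\Big].
\]
The first term has a negative second derivative in $d$ and tends to $-\infty$ at both ends. The second is a decreasing concave function of a convex function, so it is concave. Hence the first-order condition has a unique solution, this solution is the best response, and the implicit function theorem applies.

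Every equilibrium is critical by Lemma \ref{basic}. It remains to show that $l$ is optimizing at a critical profile $(x,y)$. The platforms that give $l$ a positive gain are $\tilde x\in(2t_l-y,y)$. Use tildes for quantities at $(\tilde x,y)$. The derivative of the gain has the sign of
\begin{equation}\label{S}
S=h(\tilde c)\,\tilde p+\tilde\alpha-1,\qquad\text{where }\tilde p=\tilde c-\tilde x=\sqrt{v+(y-\tilde c)^2}.
\end{equation}
As $\tilde x$ rises, $\tilde c$ rises, $h(\tilde c)$ does not rise, and $\tilde\alpha$ has a negative derivative. We record two facts.

(a) Where $\tilde c\leq y$, we have $S'<0$, because $\tilde p$ is non-increasing there.

(b) At a zero of $S$ with $\tilde c\geq0$, we have $S'<0$. Indeed $\tilde X>0$ and $\tilde K\leq0$ there, so $\tilde J_l>0$ by (\ref{JK}).

If $y\geq0$, these facts show that $S'<0$ at every zero. So $x$ is the only zero and is the global maximizer.

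Suppose $y<0$. Then $y<t_r$, so $q:=y-c>0$. We show that $y+q\geq0$. If not, then $-c>2q$ and $t_r-y>q$. Since $f$ is non-decreasing on $[c,0]$, the first inequality gives $2f(c)q<1/2-P$. By (\ref{foc}), $f(c)p<P$, where $p=c-x$. As $q+d=(p+3q)/2$, it follows that
\[
f(c)(q+d)<\tfrac12P+\tfrac34\big(\tfrac12-P\big)<\tfrac12 .
\]
On the other hand, (\ref{foc}) and $t_r-y>q$ give
\[
f(c)q=Q\,\frac{t_r-y}{t_r-y+d}>Q\,\frac{q}{q+d},
\]
so $f(c)(q+d)>Q>1/2$. This contradiction shows that $y+q\geq0$.

By (a), $S>0$ for $\tilde c<c$. For $c<\tilde c\leq y+q$ we have $\tilde p\leq p$, $h(\tilde c)\leq h(c)$ and $\tilde\alpha<\alpha$, so $S<0$. A first zero with $\tilde c>y+q\geq0$ would have $S'\geq0$, contrary to (b). So $x$ is again the global maximizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
For $t_l\leq x<t_r$, let $H(x,t)$ be the expression $S$ in (\ref{S}) evaluated at the profile $(x,\varphi(x,t_r))$. By Claim \ref{suff}, equilibria correspond to zeros of $H$. At $x=t_l$ we have $\alpha=1$, so $H>0$. As $x\uparrow t_r$ we have $d\to0$, so $\alpha\to0$ and $c\to\infty$. Since $f$ is integrable and eventually non-increasing, $zf(z)\to0$ as $z\to\infty$. Hence $H\to-1$, locally uniformly in $t$. So $H$ has a zero. Moreover, the set of pairs $(x,t)$ with $H=0$ is compact when $t$ ranges over a compact set.

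Suppose two equilibria are not ordered, so that $x<x'<y'<y$. Let
\[
\Gamma(\theta)=U_\theta(x,y)+U_\theta(x',y')-U_\theta(x',y)-U_\theta(x,y').
\]
The equilibrium conditions give $\Gamma(t_l)\geq0$ and $\Gamma(t_r)\geq0$. Since $\Gamma$ is affine in $\theta$, also $\Gamma(m)\geq0$.

If $y'\leq t_r$, then $y'-x'\geq\sqrt v$, so $P_x>0$ and $P_y\geq0$ on the rectangle $[x,x']\times[y',y]$. The function $W(z)=u(z,m)+d^2$ vanishes at $x$ and $y$ and is positive between them. Hence
\[
\Gamma(m)=[P(x',y')-P(x',y)]\,W(x')+[P(x,y')-P(x',y')]\,W(y')<0,
\]
a contradiction.

If $y'>t_r$, then $y>t_r$ and $y-x<\sqrt v$. Throughout the rectangle we have $\rho<0$ and $c>y'>0$, so $K\leq0$ and $Z\geq0$. Also $a>0$ there, because $x>t_l$. Thus $(U_{t_l})_{xy}=2a\gamma N_l>0$ on the rectangle, and $\Gamma(t_l)<0$. This is again a contradiction.
\end{proof}

\begin{claim}\label{signs}
Assume SPLC, $v>0$ and $t_r\geq0$. At every equilibrium, $J_l,J_r>0$, and $M>0$ for every balanced $\delta$. If $y<t_r$, then also $\Delta>0$.
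\end{claim}

\begin{proof}
Log-concavity of $F$ and $1-F$ gives
\begin{equation}\label{lc}
-\frac{d\gamma}{Q}\leq2K\leq\frac{d\gamma}{P}.
\end{equation}
If $J_l,J_r>0$, $Z\geq0$ and $\delta$ is balanced, then (\ref{M}) implies
\[
M>\delta_l\big(\alpha J_rX^2-\alpha ZXY+\tfrac18\beta J_lY^2\big).
\]
In that situation $M>0$ provided that
\begin{equation}\label{disc}
\beta J_lJ_r\geq2\alpha Z^2 .
\end{equation}

\emph{Case $y<t_r$.} Here $\lambda,\rho\in(0,2)$ and $\alpha,\beta\in(0,1)$. By (\ref{foc}) and (\ref{lc}), $2\lambda K\leq1-\alpha$ and $-2\rho K\leq1-\beta$. Then (\ref{JK}) gives $J_l,J_r>0$, as well as
\[
J_l-N_l=\alpha X+1-\alpha-2\lambda K>0,\qquad J_r-N_r=\beta Y+1-\beta+2\rho K>0 .
\]
Since $N_l+N_r>0$, either $N_lN_r\leq0$ or both are positive. Either way $\Delta>0$.

These formulas and bounds are unchanged if we exchange $(l,\lambda,\alpha,X,K)$ with $(r,\rho,\beta,Y,-K)$. So we may assume $K\geq0$, and hence $Z\geq0$. If $\alpha\geq\beta$, then
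\[
XJ_r>\rho^2KX=Z\,\frac{\rho\alpha}{1-\alpha}\geq ZY,
\]
so both brackets in (\ref{M}) are positive. If $\alpha<\beta$, we use $1>2\lambda K$ and $\lambda+\rho=2$ to obtain
\[
J_l>2\lambda K-\lambda^2K=Z,\qquad J_r>2\lambda K+\rho^2K=(\lambda^2+\lambda\rho+\rho^2)K\geq3Z .
\]
So (\ref{disc}) holds.

\emph{Case $y=t_r$.} Here $\rho=0$ and $c=t_r\geq0$, so $K\leq0$ and $Z=0$. Then $J_l,J_r>0$ and (\ref{disc}) holds.

\emph{Case $y>t_r$.} Here $\rho<0$, $\beta>1$ and $c>y>0$. So $K\leq0$, $Z\geq0$ and $J_l>\lambda^2|K|$. By (\ref{foc}) and (\ref{lc}), $2|\rho K|\leq\beta-1$. Therefore
\[
J_r>\frac{|\rho|\beta^2}{\beta-1}-\rho^2|K|\geq\rho^2|K|\Big(\frac{2\beta^2}{(\beta-1)^2}-1\Big)\geq\rho^2|K|\,\frac{\beta^2}{(\beta-1)^2}.
\]
Thus $J_l,J_r>0$ and $\beta J_lJ_r\geq Z^2\beta^3/(\beta-1)^2\geq4Z^2$, where we used $\beta^2\geq4(\beta-1)$. Since $\alpha<1$, (\ref{disc}) holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fail}]
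(i) After an affine change of units, $1/F=1+e^{-z}$ and $1/(1-F)=1+e^{z}$. Both are convex. By the first paragraph of the proof of Proposition \ref{sharp}, a critical profile exists and every critical profile is an equilibrium. It is unique by Lemma \ref{cut}. Since $f(m)=PQ$, (\ref{foc}) gives $dQ=1-\alpha$ and $dP=1-\beta$. Hence $Z=K=d(Q-P)/2=(\beta-\alpha)/2$, and $N_l=N_r=(\alpha+\beta)/2>0$. Also $J_l-N_l=1-\beta+\alpha X>0$ and $J_r-N_r=1-\alpha+\beta Y>0$. So $\Delta$ and both brackets in (\ref{M}) are positive, and so are both partial derivatives of $\pi^*$.

(ii) We first show that the equilibrium is unique if $t_l\leq0$ and $t_r$ is large. An equilibrium with $y\geq t_r$ would have $2d\leq\sqrt v$, $x\geq t_r-\sqrt v>0$ and $c\geq t_r$. Both $\alpha$ and $h(c)(c-x)\leq h(c)c$ would then be close to zero, uniformly in $t_l\leq0$, contradicting $H=0$. So every equilibrium has $y<t_r$, and hence $\Delta>0$ by Claim \ref{signs}. At a zero of $H$ we have $\varphi_x=N_r/J_r$, so $H_x$ has the sign of $-J_l+N_l\varphi_x=-\Delta/J_r<0$. Therefore $H$ has only one zero.

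Choose $c_0>0$ with $2F(c_0)-1=vf(c_0)^2$, which is possible by continuity, and let $d_0=1/(2f(c_0))$. Parametrize profiles by $(c,d)$ and solve (\ref{foc}) for
\[
\alpha=1-h(c)\Big(d+\frac v{4d}\Big),\qquad\beta=1-g(c)\Big(d-\frac v{4d}\Big).
\]
At $(c_0,d_0)$ we have $\lambda=2P$ and $\rho=2Q>0$. So $\alpha=\beta=0$ there, and $Z<0$ because $f'(c_0)<0$. At the same point,
\[
\alpha_c=-h'\lambda d>0,\quad\alpha_d=-h\rho<0,\quad\beta_c=-g'\rho d\leq0,\quad\beta_d=-g\lambda<0 .
\]
The Jacobian determinant is negative. For small $\varepsilon>0$ there is therefore a pair $(c,d)$, tending to $(c_0,d_0)$ as $\varepsilon\to0$, with $(\alpha,\beta)=(\varepsilon,\varepsilon^2)$.

Set $t_l=m-d/\varepsilon$ and $t_r=m+d/\varepsilon^2$. For small $\varepsilon$ we have $t_l<0$ and $t_r$ is large. The profile is critical, so it is the unique equilibrium, and $\Delta>0$. Moreover $X/\varepsilon\to2F(c_0)$, $Y=O(\varepsilon^2)$, $J_l$ is bounded, and $N_l$ has a negative limit. Hence $YJ_l+XN_l<0$ for small $\varepsilon$. By (\ref{M}), $\partial\pi^*/\partial t_r<0$ at $t$, and by continuity also near $t$.
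\end{proof}

\begin{proof}[Proof of Theorem \ref{val}]
The ideal policies $t+\tau\delta$, $\tau\in[0,1]$, all satisfy the hypotheses of Theorem \ref{exist}. Regard $\varphi$, $H$ and $\Pi:=\pi(x,\varphi)$ as functions of $(x,\tau)$. Let $\overline x(\tau)$ be the largest zero of $H$, and let $\overline\pi(\tau)=\overline\pi^*(t+\tau\delta)$. Then $\overline\pi(\tau)$ is the maximum of $\Pi(\cdot,\tau)$ over the zeros of $H(\cdot,\tau)$. It is upper semicontinuous, since the zero set of $H$ is compact.

Fix $\tau_0<1$ and let $x_0=\overline x(\tau_0)$. We show that $\overline\pi(\tau)>\overline\pi(\tau_0)$ for all $\tau$ slightly above $\tau_0$.

Suppose first that $\Delta>0$ at this equilibrium. A path of critical profiles passes through it, and they are equilibria by Claim \ref{suff}. Along the path $\dot\pi=d\gamma M/\Delta>0$ by Claim \ref{signs}, and the assertion follows.

Suppose next that $\Delta\leq0$. Then $N_lN_r\geq J_lJ_r>0$ and $N_l+N_r>0$, so $N_l,N_r>0$. Both best responses slope upward locally, and we can argue as in Milgrom and Roberts (1994). At $(x_0,\tau_0)$ we have $\varphi_x=N_r/J_r>0$ and $\varphi_\tau=\delta_r\beta Y/J_r>0$. The derivative $H_\tau$ has the sign of $\delta_l\alpha X+N_l\varphi_\tau>0$. So $H(x_0,\tau)>0$ for $\tau$ slightly above $\tau_0$. Since $H$ is negative near the right end of its domain, $\overline x(\tau)>x_0$. As $\tau\downarrow\tau_0$, every limit point of $\overline x(\tau)$ is a zero of $H(\cdot,\tau_0)$, so $\overline x(\tau)\to x_0$. Near $(x_0,\tau_0)$, both $\Pi_x=\pi_x+\pi_y\varphi_x$ and $\Pi_\tau=\pi_y\varphi_\tau$ are positive. The assertion follows again.

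The upper semicontinuous function $\overline\pi$ attains its maximum on $[0,1]$, and it cannot do so at any $\tau_0<1$. Hence $\overline\pi(1)>\overline\pi(0)$.

For the smallest equilibrium, apply the same argument at $\tau_0>0$ to values of $\tau$ slightly below $\tau_0$, using that $H$ is positive at the left end of its domain. It shows that the lower semicontinuous function $\underline\pi^*(t+\tau\delta)$ attains its minimum only at $\tau=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{over}]
The game with belief $F(z-\varepsilon)$ and ideal policies $t$ is the translate by $\varepsilon$ of the game with belief $F$ and ideal policies $t-(\varepsilon,\varepsilon)$. In case (i) its expected policy is $\varepsilon+\pi^*(t-(\varepsilon,\varepsilon))$, which is less than $\varepsilon+\pi^*(t)$ by Theorem \ref{main}. Case (ii) follows in the same way from Theorem \ref{val}.
\end{proof}

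\begin{proof}[Proof of Theorem \ref{local}]
Equilibrium gains are non-negative, so $a,b\geq0$. The first-order conditions $a\pi_x=Pd$ and $b\pi_y=Qd$ exclude equality. So the profile is critical, with $\lambda,\rho>0$ and $\alpha,\beta\in(0,1)$. The second-order conditions give $J_l,J_r\geq0$, and the stability condition says that $\Delta>0$. For $\delta=(1,1)$, (\ref{M}) becomes
\[
M=\alpha J_rX^2+\beta J_lY^2+XY\,[2\alpha\beta+(\beta-\alpha)Z].
\]
This is positive if $(\beta-\alpha)Z\geq0$.

For the remaining cases let $p=c-x=\lambda d$ and $q=y-c=\rho d$, with $c$ as in (\ref{swing}). Differentiating $\pi_x=P-\gamma p$ and $\pi_y=Q-\gamma q$ gives
\[
q\pi_{xx}-p\pi_{xy}=2d\gamma(1-c_x)\geq0,\qquad q\pi_{xy}-p\pi_{yy}=2d\gamma(1-c_y)\geq0 .
\]
Hence $J_l\geq-\lambda Z/\rho$ and $J_r\geq\rho Z/\lambda$. If $Z>0$ and $\alpha>\beta$, then $XJ_r\geq Z\rho\alpha/(1-\alpha)\geq ZY$, so $M\geq XY(2\alpha\beta+\beta Z)>0$. If $Z<0$ and $\beta>\alpha$, then likewise $YJ_l\geq-ZX$, so $M\geq XY(2\alpha\beta-\alpha Z)>0$. In every case $\dot\pi=d\gamma M/\Delta>0$.
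\end{proof}

\end{document}
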